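# STOCHASTIC APPROXIMATION WITH CORRELATED DATA: A CORRECTION AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Farden's 1975 report asserts the almost sure convergence of a linear stochastic approximation algorithm under five assumptions, A1–A5. **As printed, the theorem is false**, so it cannot be proved at full strength. For a gain sequence $\{\mu_n\}$ satisfying A1, it is shown here to hold for all admissible data if and only if the dimension is one or $\mu_n=O(1/n)$.

A short, self-contained proof is given throughout this range, without using A5. It bounds each iterate by a fixed fraction of the largest iterate in a preceding window, plus a vanishing term. The same argument covers every gain allowed by A1 under either of two additional hypotheses: a suitable convergence rate for the averages of the data matrices, or the block property on which the original proof relies.

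## I. INTRODUCTION

### A. Motivation

Many adaptive filters estimate the solution $w_o$ of $Rw=P$ by the recursion

$$W_{n+1}=W_n+\mu_n(P_n-F_nW_n), \tag{1.1}$$

where $F_n$ and $P_n$ are observations of $R$ and $P$. Successive observations are usually correlated. Farden [1] therefore proposed deriving convergence from sample path conditions alone. His main result is the Theorem of Section IV-A of [1].

### B. Purpose

The aims here are (i) to determine for which gains and dimensions that theorem is true, (ii) to prove it in those cases by an elementary argument, and (iii) to repair it in the remaining cases. No result of [1], and no other convergence theorem for stochastic approximation, is used.

### C. Contents and Organization

Chapter II states Farden's assertion, reviews related work, and locates the error in the original proof. Section III-A contains the corrected theorem and its entire proof. Section III-B contains the counterexamples. Chapter IV summarizes the results.

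## II. EXISTING CONVERGENCE RESULTS

This chapter fixes the notation and separates what is already known from what is proved below.

### A. Farden's Theorem

Let the $F_n$ be random symmetric non-negative definite $p\times p$ matrices whose common mean $R$ is positive definite. Let the $P_n$ be random vectors with mean $P$. With $V_n=W_n-w_o$ and $C_n=P_n-F_nw_o$, equation (1.1) reads

$$V_{n+1}=V_n-\mu_nF_nV_n+\mu_nC_n. \tag{2.1}$$

Put $S_n=\sum_{k=1}^n\mu_kC_k$, with $S_0=0$. A prime denotes transpose, $|\cdot|$ the Euclidean norm, and $\|\cdot\|$ the operator norm. Symmetric matrices are ordered as quadratic forms.

Farden asserts that $V_n\to0$ almost surely (a.s.) under the following assumptions.

- **A1)** The constants $\mu_k>0$ are nonincreasing, $\mu_k\to0$, and $\sum\mu_k=\infty$. For each $N$ there is a finite $h_N$ such that $\mu_k/\mu_\ell<h_N$ when $|k-\ell|<N$.
- **A2)** $\mu_k\|F_k\|\to0$ a.s.
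- **A3)** $n^{-1}\sum_{k=1}^nF_k\to R$ a.s.
- **A4)** $S_n$ converges a.s. to some random vector $S$.
- **A5)** $F_n(S-S_{n-1})\to0$ a.s.

His proof adapts the method of Albert and Gardner [3]. It divides time into blocks, expands products of the matrices $I-\mu_kF_k$, and applies the Toeplitz lemma. All comments here concern the report [1], and no claim is made about the later journal article [2].

### B. Related Results and Methods

For $\mu_n=1/n$, convergence of (1.1) under ergodicity or convergence of the data averages is known from Györfi [4], Walk and Zsidó [5], and Kouritzin [6]. For $\mu_n=n^{-\chi}$ with $0<\chi<1$, Kouritzin and Sadeghi [7] prove convergence when the partial sums of $F_k-R$ and of $C_k$ are $o(n^\chi)$. They also obtain rates. These are the closest earlier results. Liu, Chen and Zhang [8] treat nonlinear algorithms with Markovian noise by rescaling and the Arzelà–Ascoli theorem.

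The ideas used below also have precedents.

- Comparing an algorithm with its average over a window of fixed total gain goes back to Ljung [9] and to Kushner and Clark [10]. Summation by parts is the usual way to control such windows.
- Looking backward from every instant is the idea of the time-delay approach to averaging of Fridman and Zhang [11].
- The last step of Lemma 1 is a discrete form of Halanay's inequality [12].
- The counterexample in Theorem 2 exploits parameter drift under poor excitation, studied by Sethares *et al.* [13].

### C. Critique

Lemma 1 of [1] claims that A1–A3 imply condition B3 below. That condition requires blocks of *bounded* length on each of which $\sum F_k$ is uniformly positive definite and bounded. The argument in [1] shows that a suitable block begins at every index, but it does not bound the lengths.

The lemma is in fact false. Take $p=1$ and $\mu_k=1/k$, and let the $F_k$ be independent and equal to $0$ or $2$ with equal probability. Then A1–A3 hold, but arbitrarily long runs of zeros occur a.s.

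Condition B3 also forces $\sup_k\|F_k\|<\infty$. It therefore fails even for $F_k=X_kX_k'$ with independent standard normal vectors $X_k$. A different argument is needed even for the gain $1/k$.

## III. NEW CONVERGENCE RESULTS

Section III-A proves the corrected theorem. Section III-B shows that it contains every gain and dimension for which the printed theorem is true.

### A. Almost Sure Convergence

Define

$$\eta_n=\sup_{k\ge n}\frac1k\Big\|\sum_{i<k}(F_i-R)\Big\|, \tag{3.1}$$

so that A3 is the statement that $\eta_n\to0$ a.s.

**THEOREM 1.** *Suppose that A1–A4 hold and that, a.s., at least one of the following holds:*

- **B1)** *$n\mu_n\eta_n\to0$. This follows from A3 whenever $\mu_n=O(1/n)$.*
- **B2)** *$p=1$.*
- **B3)** *The positive integers split into consecutive blocks $J$ of bounded length such that $aI\le\sum_{k\in J}F_k\le bI$ for every block, where $0<a\le b<\infty$. The blocks, the length bound, $a$ and $b$ may be random.*

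*Then $V_n\to0$ a.s.*

Thus Farden's theorem holds as printed, and even without A5, if $\mu_n=O(1/n)$ or $p=1$. For $\mu_n=n^{-\chi}$ with $0<\chi<1$, B1 is the condition imposed on $\{F_k\}$ in [7]. Case B3 is what the argument of [1] yields when its Lemma 1 is taken as a hypothesis.

The proof is deterministic, so fix a sample point at which the assumptions hold. Two lemmas are needed.

**LEMMA 1.** *For large $n$, let $m=m(n)<n$ be indices tending to infinity, and put*

$$B_n=\sum_{k=m}^{n-1}\mu_kF_k,\qquad t_n=\operatorname{tr}B_n,\qquad \rho_n=\max_{m\le k\le n}|S_{k-1}-S_{m-1}|.$$

*If $\rho_n\to0$ and*

$$\limsup_{n\to\infty}\big(\|I-B_n\|+t_n^2\big)<1, \tag{3.2}$$

*then $V_n\to0$.*

**PROOF.** Let $M_n=\max_{m\le k<n}|V_k|$. Since $\|F_k\|\le\operatorname{tr}F_k$, summing (2.1) gives $|V_k-V_m|\le t_nM_n+\rho_n$ for $m\le k<n$. It also gives

$$V_n=(I-B_n)V_m+\sum_{k=m}^{n-1}\mu_kF_k(V_m-V_k)+(S_{n-1}-S_{m-1}).$$

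By (3.2), there is therefore a $q<1$ such that, for large $n$,

$$|V_n|\le\big(\|I-B_n\|+t_n^2\big)M_n+(1+t_n)\rho_n\le qM_n+2\rho_n. \tag{3.3}$$

Eventually $2\rho_n\le1-q$, and then $|V_n|\le\max(M_n,1)$. By induction, $L=\limsup|V_n|$ is finite. Since $m(n)\to\infty$, (3.3) gives $L\le qL$, so $L=0$. Q.E.D.

**LEMMA 2.** *Let $\{\mu_k\}$ be positive and nonincreasing. Let $E_k=\sum_{i<k}x_i$, where the $x_i$ are vectors or matrices. If $\|E_k\|\le\eta k$ for all $k\ge m$, then for $n>m$,*

$$\Big\|\sum_{k=m}^{n-1}\mu_kx_k\Big\|\le\eta\Big(2m\mu_m+\sum_{k=m}^{n-1}\mu_k\Big). \tag{3.4}$$

**PROOF.** Summation by parts gives

$$\sum_{k=m}^{n-1}\mu_kx_k=\mu_nE_n-\mu_mE_m+\sum_{k=m+1}^{n}(\mu_{k-1}-\mu_k)E_k.$$

The norm of the right side is at most $\eta\big[n\mu_n+m\mu_m+\sum_{k=m+1}^n(\mu_{k-1}-\mu_k)k\big]$. The bracket equals $2m\mu_m+\sum_{k=m}^{n-1}\mu_k$. Q.E.D.

**PROOF of THEOREM 1.** By A4, $\rho_n\to0$ whenever $m(n)\to\infty$. It remains to choose $m(n)$ so that (3.2) holds.

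*Case B1.* Let $\lambda$ be the least eigenvalue of $R$, and put $\delta=\lambda/\big(2(\operatorname{tr}R)^2\big)$. Note that $\delta R\le I$. Let $m(n)$ be the largest $m$ for which $\sum_{k=m}^{n-1}\mu_k\ge\delta$. By A1, $m(n)\to\infty$ and this sum tends to $\delta$. Lemma 2, with $x_k=F_k-R$ and $\eta=\eta_m$, shows that $B_n\to\delta R$. Hence

$$\|I-B_n\|+t_n^2\;\longrightarrow\;1-\delta\lambda+\delta^2(\operatorname{tr}R)^2=1-\tfrac12\delta\lambda<1.$$

This completes the proof for all gains $\mu_n=O(1/n)$.

*Cases B2 and B3.* In both cases there are consecutive blocks $J$ of bounded length, and a constant $c\in(0,1]$, such that $G_J=\sum_{k\in J}\mu_kF_k$ satisfies

$$G_J\ge c\,(\operatorname{tr}G_J)\,I. \tag{3.5}$$

Under B2, use single indices as blocks and $c=1$. Under B3, use $c=a/(pbh_N)$, where $N$ bounds the block lengths.

The traces $\operatorname{tr}G_J$ tend to zero by A2. Their sum is infinite, because Lemma 2, with $m$ fixed so that $\eta_m<\|R\|$, gives

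$$\Big\|\sum_{k=m}^{n-1}\mu_kF_k\Big\|\ge(\|R\|-\eta_m)\sum_{k=m}^{n-1}\mu_k-2m\mu_m\eta_m\longrightarrow\infty.$$

Let $m(n)$ be the latest starting index of a block for which $t_n\ge c/2$. Then $m(n)\to\infty$ and $t_n\to c/2$. The window consists of whole blocks and at most one partial block, whose trace tends to zero. Thus (3.5) gives $(ct_n-o(1))I\le B_n\le t_nI$, and

$$\limsup\big(\|I-B_n\|+t_n^2\big)\le1-\tfrac12c^2+\tfrac14c^2<1.$$

Q.E.D.

The same proof gives the known type of result in which only averages are assumed to converge (compare [4]–[6]).

**COROLLARY.** *Suppose that A1 and A3 hold, that $\mu_n=O(1/n)$, and that $n^{-1}\sum_{k\le n}P_k\to P$ a.s. Then $W_n\to w_o$ a.s.*

**PROOF.** Case B1 uses neither A2 nor A5, and it uses A4 only to obtain $\rho_n\to0$. Here the averages of $C_k$ tend to $P-Rw_o=0$. Hence Lemma 2, with $x_k=C_k$, gives $\rho_n\to0$ for the same windows. Q.E.D.

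### B. Counterexamples

Assumption A3 places no restriction on bounded data over a set of indices of density zero. If $n\mu_n$ is unbounded, such a set can carry enough gain to drive the iterates away.

**THEOREM 2.** *Let $p\ge2$, and let $\{\mu_n\}$ satisfy A1 and $\sup_n n\mu_n=\infty$. There are data as in Section II-A, with $R=I$, $P=0$ and $\|F_n\|\le p$, that satisfy A2–A5 and for which the solution with $V_1=0$ is unbounded at every sample point.*

**PROOF.** Put $n_1=1$. For $j\ge2$, choose $n_j\ge2n_{j-1}$ with $n_j\mu_{n_j}\ge j^5$, and let

$$K_j=\{k:(1-1/j)\,n_j<k\le n_j\}.$$

These sets are disjoint and do not contain $1$. The set $K_j$ has $\lceil n_j/j\rceil$ elements, so $\sum_{k\in K_j}\mu_k\ge j^4$. Their union has density zero: for $n_j/2<n\le n_{j+1}/2$, the number of its elements up to $n$ is at most

$$j+n_j\sum_{i\le j}2^{i-j}/i=o(n_j).$$

Starting from $U_1=0$, define

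$$U_{k+1}=U_k-\mu_kF_k(U_k-r_k), \tag{3.6}$$

with $F_k$ and $r_k$ chosen as follows.

- Outside the sets $K_j$, take $F_k=I$ and $r_k=0$.
- For $k\in K_j$, write $U_k=|U_k|e_k$ with $|e_k|=1$. Since $p\ge2$, there is a unit vector $u_k$ with $u_k'e_k=j^{-2}$. Take $F_k=p\,u_ku_k'$ and $r_k=(2/j)u_k$.

Set $V_k=U_k-r_k$ and $C_k=(r_k-r_{k+1})/\mu_k$. Then $V_1=0$, and (3.6) becomes (2.1). The $F_k$ are bounded and equal $I$ outside a set of density zero, which gives A2 and A3. Also $S_{n-1}=-r_n\to0$, which gives A4 and A5.

For $k\in K_j$, (3.6) yields

$$|U_{k+1}|\ge e_k'U_{k+1}=|U_k|+p\mu_kj^{-4}\big(2j-|U_k|\big).$$

If $|U_k|\le j$ throughout $K_j$, summing gives $|U_{n_j+1}|\ge pj^{-3}\sum_{k\in K_j}\mu_k>j$. So for every $j$, some $|U_k|$ exceeds $j$. Since $r_k\to0$, the sequence $\{V_k\}$ is unbounded.

It remains to give the data the required means. Let $Q$ be a uniformly distributed orthogonal matrix, and replace $F_k$, $C_k$, $V_k$ by $QF_kQ'$, $QC_k$, $QV_k$. All the properties above are preserved. Since $\operatorname{tr}F_k=p$, the new $F_k$ has mean $I$, and the new $C_k$ has mean zero. Finally, take $P_k=C_k$ and $w_o=0$. Q.E.D.

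The next example shows that no strengthening of the noise assumptions A4 and A5 can rescue the printed theorem.

**EXAMPLE.** Take $p=2$, $\mu_k=k^{-1/2}$ and $C_k=0$, and identify the plane with the complex numbers. Starting from $V_1=1$, define

$$\sigma_k=k^{-1/3}+i\sqrt{1-k^{-2/3}},\qquad u_k=\sigma_kV_k/|V_k|.$$

Let $F_k$ be twice the orthogonal projection onto $u_k$, that is, $F_kx=x+u_k^2\bar x$. Then

$$V_{k+1}=g_kV_k,\qquad g_k=1-2k^{-5/6}\sigma_k.$$

The numbers $\operatorname{Re}g_k=1-2k^{-7/6}$ never vanish, and $\sum k^{-7/6}<\infty$. Hence $\inf_k|V_k|>0$.

To verify A3, put $z_k=V_k^2/|V_k|^2$. Since $z_{k+1}=z_kg_k/\bar g_k$ and $\sigma_k\to i$,

$$k^{5/6}(z_{k+1}-z_k)=-4iz_k+o(1).$$

By summation by parts, the sum of the left side over $k\le n$ is $O(n^{5/6})$. Thus the averages of $z_k$ tend to zero, and so do those of $u_k^2=-z_k+o(1)$. This is A3 with $R=I$. The other assumptions are immediate.

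The initial vectors whose solutions tend to zero form a proper subspace. After a uniform random rotation of the data, each $F_k$ has mean $I$, and any fixed $V_1\ne0$ lies outside that subspace a.s. The example therefore also refutes Lemma 2 of [1], which claims that the products of the matrices $I-\mu_kF_k$ tend to zero under A1–A3.

### C. Discussion

For $\mu_n=O(1/n)$, the whole proof consists of inequality (3.3), one summation by parts, and the choice of $\delta$. Because every index has its own window, there is no partition of time to construct and no interpolation between block endpoints.

The error within a window is measured against the maximum $M_n$. This removes the product expansions and the Toeplitz lemma of [1], and no Gronwall estimate is needed. Boundedness and convergence both follow from (3.3), so the rescaling and compactness arguments of [8] are also unnecessary. The works [7] and [8] prove more in other directions, namely rates and nonlinear dynamics.

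## IV. CONCLUSION

### A. Summary of Results

For a gain sequence satisfying A1, Theorems 1 and 2 show that Farden's assertion holds for all data satisfying A2–A5 exactly when $p=1$ or $\mu_n=O(1/n)$. In those cases A5 is unnecessary. For the other gains in A1, convergence follows from A2–A4 together with B1 or B3.

The two corollaries in Section IV-A of [1] assume $\mu_n=O(1/n)$, so their appeal to the main theorem is justified by Theorem 1.

### B. Suggestions for Future Work

The counterexamples given here are nonstationary. It is not determined here which stationary models converge for a given gain with $n\mu_n$ unbounded when both B1 and B3 fail. It would also be useful to know whether a weighted form of (3.3) gives an equally short derivation of the rates in [7].
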